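\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\title{The cost of silencing the algebraic alarm for noisy judges - three binary classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The independent evaluator for three binary classifiers has a built-in alarm: an irrational estimate proves that their errors were correlated on the test. But the votes it reads come from the agents it monitors. How many votes must they change to make every estimate rational? This paper answers the question for a typical test of size $n$. Three colluding classifiers need about $(n/\log n)^{2/7}$ changes and two need about $(n/\log n)^{1/3}$. Deleting items is cheaper, at order $(n/\log n)^{1/4}$. A classifier acting alone has no fixed exponent. Its cost is $n^{o(1)}\max(\sqrt n,\mathfrak p/n)$, where $\mathfrak p$ is the largest prime factor of the determinant of the vote table of the other two. For $1/2<\kappa<1$, this cost exceeds $n^\kappa$ with limiting probability $\log(2/(1+\kappa))$. Finally, the strongest alarm that never accuses an independent trio is silenced by deleting on the order of $\sqrt{n/\log n}$ items, and no fewer. This is less than the sampling noise of the counters.
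\end{abstract}

\section{Introduction}

Table~\ref{tbl:example} shows a \emph{data sketch} published in \cite{AET}. It counts the eight voting patterns of three classifiers on $20{,}000$ census records. The independent evaluator of Corrada-Emmanuel \cite{Source} turns such counts into estimates of the label prevalence and of six label accuracies. Here the estimates are irrational. The true statistics of a finite test are rational, so the classifiers cannot have been error independent. No answer key was needed to learn this.

Now let the first classifier change nine of its votes, as in the second row. All seven estimates become rational numbers between $0$ and $1$, and the alarm stops. The other two classifiers are correlated on the published answer key, and none of their votes was touched.

\begin{table}[h]
\centering
\caption{Nine changed votes silence the alarm. Section~\ref{sec:algebra} verifies this.}
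\label{tbl:example}
\begin{tabular}{lcccccccc}
\toprule
&$\alpha\alpha\alpha$&$\alpha\alpha\beta$&$\alpha\beta\alpha$&$\beta\alpha\alpha$&$\beta\beta\alpha$&$\beta\alpha\beta$&$\alpha\beta\beta$&$\beta\beta\beta$\\
\midrule
Observed&568&553&649&1813&3534&3607&1068&8208\\
Edited&571&550&646&1810&3537&3610&1068&8208\\
\bottomrule
\end{tabular}
\end{table}

The alarm is offered in \cite{Source} to a principal who must monitor agents without knowing the right answers. It is therefore natural to ask what the agents must pay to switch it off.

\subsection{Seemingly correct sketches}

Code the votes $\alpha,\beta$ as $1,0$, and put $u(x)=(1-x,x)$. Let $P$ be the prevalence of $\alpha$. Let $x_i$ and $y_i$ be the rates at which classifier $i$ votes $\alpha$ on items of true label $\alpha$ and $\beta$. A trio is \emph{sample independent} if its table of counts on each true label has rank at most one. Its sketch of size $n$ is then $nF(\theta)$, where $\theta=(P,x,y)$ and
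\[
F(\theta)=P\,u(x_1)\otimes u(x_2)\otimes u(x_3)+(1-P)\,u(y_1)\otimes u(y_2)\otimes u(y_3).
\]
Let $\Theta=\{0<P<1,\ 0<y_i<x_i<1\}$. A sketch $T$ of size $n$ is \emph{regular} if $T/n\in F(\Theta)$. The evaluator then returns the unique $\theta(T)\in\Theta$ with $T=nF(\theta(T))$, along with its copy under exchange of the labels. A regular sketch is \emph{silent} if $\theta(T)$ is rational. A silent sketch avoids all four failure modes listed in \cite{Source}, and is called ``seemingly correct'' there.

\subsection{The cost of an edit}

For $j=1,2,3$, let $C_j(T)$ be the least number of votes that classifiers $1,\dots,j$ must change to make $T$ silent. They may see all the votes. Let $C_{\rm del}(T)$ be the least number of items whose deletion makes $T$ silent. Let $C_{\rm ind}(T)$ be the least number of deletions after which some answer key makes the trio sample independent. All costs are capped at $n$, which also covers impossible edits.

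Fix a closed box $\mathcal K\subset\Theta$ with non-empty interior. A \emph{typical sketch} is drawn uniformly from the set $\mathcal T_n$ of regular sketches of size $n$ with $\theta(T)\in\mathcal K$. Nothing is assumed about the true labels or the true correlations. Table~\ref{tbl:costs} lists the results.

\begin{table}[h]
\centering
\caption{Costs for a typical sketch. The sum $\sigma_{-1}(n)=\sum_{g\mid n}1/g$ is $O(\log\log n)$. It is bounded, for example, on primes and on powers of ten.}
\label{tbl:costs}
\begin{tabular}{llll}
\toprule
Cost&Size&Gap between the bounds&Theorem\\
\midrule
$C_{\rm del}$&$(n/\log n)^{1/4}$&constant&\ref{th:coalition}\\
$C_3$&$(n/\log n)^{2/7}$&$O(\sigma_{-1}(n)^{1/7})$&\ref{th:coalition}\\
$C_2$&$(n/\log n)^{1/3}$&$O(\sigma_{-1}(n)^{1/6})$&\ref{th:coalition}\\
$C_1$&$\max(\sqrt n,\mathfrak p/n)$&$n^{o(1)}$&\ref{th:lone}\\
$C_{\rm ind}$&$(n/\log n)^{1/2}$&constant&\ref{th:ind}\\
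\bottomrule
\end{tabular}
\end{table}

These bounds also hold for an i.i.d.\ stream whose vote distribution is drawn from a bounded density supported in the interior of $F(\mathcal K)$. Indeed, the flat prior on the simplex makes all sketches of size $n$ equally likely, so a bounded prior gives each of them probability $O(n^{-7})$.

Throughout, $\lambda=n/\log n$. The notations $A\ll B$ and $A=O(B)$ mean the same, and constants may depend on $\mathcal K$. The number of divisors $\tau(k)$ is $n^{o(1)}$ for non-zero $k$ of size polynomial in $n$. This is used without comment.

\subsection{Previous work and related topics}

Evaluation from aligned decisions was treated by Dawid and Skene \cite{DS} and, spectrally, by Parisi et al.\ \cite{Parisi} and Jaffe et al.\ \cite{Jaffe}. Parisi et al.\ also study a malicious cartel. Their cartel follows a different target labeling and so changes the vote distribution. The edits studied here leave the limiting frequencies unchanged.

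The irrationality alarm was introduced in \cite{Tests} as a nearly perfect detector of correlation, and developed in \cite{Source,NTQR,AET}. The closest earlier result is Theorem 5 in the supplement of \cite{Source}. It observes that correlated trios at certain blind spots give rational estimates. These papers do not estimate the distance from a given sketch to a silent one, and I know of no earlier bound for any cost in Table~\ref{tbl:costs}.

The quantity under the evaluator's square root is Cayley's hyperdeterminant. Its description as the discriminant of a matrix pencil is classical \cite{dSL}. Silence thus means that an integer pencil has rational eigenvalues. Martin and Wong \cite{MW} study the related question of how rarely an integer matrix has an integer eigenvalue. The second moment arguments below follow the usual pattern of metric Diophantine approximation \cite{Harman}. The limit law for a lone classifier is inherited from Dickman's law for the largest prime factor \cite{Dickman}.

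\section{Silence as a rational zero of two bilinear equations}
\label{sec:algebra}

Let $f_i$ be the mean vote of classifier $i$, and let $\Delta_{ij},\Delta_{123}$ be the mixed central moments of the votes. With $z_i=x_i-y_i$, the distribution $F(\theta)$ has
\[
f_i=y_i+Pz_i,\qquad \Delta_{ij}=P(1-P)z_iz_j,\qquad \Delta_{123}=P(1-P)(1-2P)z_1z_2z_3 .
\]
Hence $D=\Delta_{123}^2+4\Delta_{12}\Delta_{13}\Delta_{23}$ is the square of $P(1-P)z_1z_2z_3$. This recovers the evaluator of \cite{Source}: for $\{i,j,k\}=\{1,2,3\}$,
\begin{equation}\label{eq:eval}
P=\frac12-\frac{\Delta_{123}}{2\sqrt D},\qquad
x_i=f_i+\frac{\Delta_{123}+\sqrt D}{2\Delta_{jk}},\qquad
y_i=f_i+\frac{\Delta_{123}-\sqrt D}{2\Delta_{jk}}.
\end{equation}
So $F$ is a diffeomorphism from $\Theta$ onto an open subset of the simplex, and $|\mathcal T_n|\asymp n^7$. An integer table within $h=o(n)$ of some $T\in\mathcal T_n$ is a regular sketch whose estimate is $\theta(T)+O(h/n)$.

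The second filter of \cite{Source}, the distance from the estimate to a ``containing variety'', rejects no regular sketch in exact arithmetic. That variety is given by $P(x_i-f_i)=(1-P)(f_i-y_i)$ and $(x_i-f_i)(f_j-y_j)=(f_i-y_i)(x_j-f_j)$. Both equations follow from $f_i=y_i+Pz_i$.

Describe a $2\times2$ vote table $Y$ by its total $s$, the numbers $a$ and $b$ of items whose first and second vote is $1$, and the number $c$ of items with both. These coordinates are unimodular. Define
\[
\ell_Y(\xi,\zeta)=c-\zeta a-\xi b+\xi\zeta s .
\]
This is the sum of $(v-\xi)(v'-\zeta)$ over the vote pairs $(v,v')$ in the table. \emph{Splitting} a sketch by the vote of one classifier gives two tables $Y_0,Y_1$ for the other two classifiers $i,j$. When splitting by classifier 1, write $X=Y_1$, $M=Y_0+Y_1$ and
\[
m=\det M=n^2\Delta_{23}.
\]

\begin{lemma}\label{lem:zero}
Let $T$ be a regular sketch of size $n$.
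\begin{enumerate}
\item[(a)] For any splitting, the common zeros of $\ell_{Y_0},\ell_{Y_1}$ are $(x_i,y_j)$ and $(y_i,x_j)$. The sketch is silent if and only if it has a rational common zero.
\item[(b)] $\det(X-\xi M)=m(\xi-x_1)(\xi-y_1)$. If $T$ is silent, the product of the denominators of $x_1$ and $y_1$ divides $m$.
\item[(c)] If $T$ is silent, some splitting has a common zero with both denominators at most $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
When splitting by classifier $k$, the vector $(\ell_{Y_0},\ell_{Y_1})$ equals
\[
nP(x_i-\xi)(x_j-\zeta)\,u(x_k)+n(1-P)(y_i-\xi)(y_j-\zeta)\,u(y_k).
\]
The vectors $u(x_k),u(y_k)$ are independent, which gives the zeros. By \eqref{eq:eval}, any one $x_i$ or $y_i$ is rational exactly when $\sqrt D$ is. This proves (a). Next,
\begin{equation}\label{eq:pencil}
X-\xi M=nP(x_1-\xi)\,u(x_2)\otimes u(x_3)+n(1-P)(y_1-\xi)\,u(y_2)\otimes u(y_3)
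\end{equation}
is singular at $\xi=x_1,y_1$. This and Gauss's lemma give (b).

By (b), one of $x_1,y_1$ has denominator at most $\sqrt m\le n$, say $x_1=p/q$. By \eqref{eq:pencil}, the integer matrix $qX-pM$ is $A\,u(y_2)\otimes u(y_3)$ with $0<|A|\le n^2$. Integrality forces the product of the denominators of $y_2$ and $y_3$ to divide $A$. One of them is therefore at most $n$.
\end{proof}

Both rows of Table~\ref{tbl:example} are regular. For the first, $\det(X-\xi M)=4684876\,\xi^2-2798637\,\xi+247727$. Its discriminant lies strictly between $1786081^2$ and $1786082^2$. For the second, split by classifier 3 and evaluate $20\,\ell$ at $(1/2,3/10)$:
\[
7(571-1810)+3(3537-646)=0,\qquad 7(550-3610)+3(8208-1068)=0 .
\]

\begin{lemma}\label{lem:count}
Let $p/q$ and $r/t$ be reduced fractions with $q,t\le n$, and let $g=\gcd(q,t)$. The number of vote tables $Y$ of a given total $s\le n$ with $\ell_Y(p/q,r/t)=0$ is $O(n^2g/(qt))$, and it is zero unless $g\mid s$. The number of silent sketches of size $n$ is $O(\sigma_{-1}(n)\,n^5\log^2n)$.
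\end{lemma}

\begin{proof}
The equation determines $c$, which is an integer exactly when
\begin{equation}\label{eq:cong}
rqa+ptb\equiv prs\pmod{qt}.
\end{equation}
This forces $g\mid s$. The left side is a homomorphism $\Z/t\times\Z/q\to\Z/qt$ whose image has size $qt/g$. So each $t\times q$ box holds at most $g$ solutions $(a,b)$, which proves the first claim.

For the second, use Lemma~\ref{lem:zero}(c). Both totals in the splitting are multiples of $g$. Thus $g\mid n$, and there are $O(n/g)$ choices for them. There are at most $qt$ pairs of numerators. The count is therefore
\[
\ll\sum_{g\mid n}\ \sum_{\substack{q,t\le n\\ g\mid q,\ g\mid t}}qt\cdot\frac ng\Big(\frac{n^2g}{qt}\Big)^2\ll n^5\log^2n\sum_{g\mid n}\frac1g.\qedhere
\]
\end{proof}

\section{Silencing the alarm by collusion or by deleting items}

The changes that one, two or three classifiers can make to a sketch form a lattice of rank $d=4$, $6$ or $7$. Deletions span a lattice of rank $d=8$. For $d\ge6$ the cost follows a single law, $\lambda^{2/d}$.

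\begin{theorem}\label{th:coalition}
For every $\varepsilon>0$ there is a $K$ such that, for all large $n$, a typical sketch satisfies the following with probability at least $1-\varepsilon$:
\[
\frac{\lambda^{1/4}}K\le C_{\rm del}\le K\lambda^{1/4},\qquad
\frac{\lambda^{2/7}}{K\sigma_{-1}(n)^{1/7}}\le C_3\le K\lambda^{2/7},\qquad
\frac{\lambda^{1/3}}{K\sigma_{-1}(n)^{1/6}}\le C_2\le K\lambda^{1/3}.
\]
\end{theorem}

\begin{proof}[Proof of the lower bounds]
A silent sketch can be reached with at most $h$ changed votes from $O(h^d)$ sketches. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:lower}
\Pr(C_j\le h)\ll\sigma_{-1}(n)\,h^d/\lambda^2,\qquad (j,d)=(1,4),(2,6),(3,7).
\end{equation}
A silent sketch of size $n'\in[n-h,n]$ can be reached by deletion from $O(h^7)$ sketches of size $n$. The sum of $\sigma_{-1}(n')$ over this range is $O(h+\log n)$. Hence $\Pr(C_{\rm del}\le h)\ll h^8/\lambda^2$ for $h\ge\log n$.
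\end{proof}

For the upper bounds, each rational point near $(x_1,y_2)$ offers a small chance of a cheap edit. The Chinese remainder theorem makes these chances nearly pairwise independent.

\begin{proof}[Proof of the upper bounds]
Fix $d\in\{6,7,8\}$ and $K$. Take an integer $h\sim K\lambda^{2/d}$, and put $\delta=h/n$ and $I=[n^{0.44},n^{0.45}]$. Split by classifier 3, with coordinates $(s_k,a_k,b_k,c_k)$ for $k=0,1$. The edit will subtract from $(s_0,s_1)$ a vector $e=(e_0,e_1)$ in
\[
\mathcal E_6=\{(0,0)\},\qquad \mathcal E_7=\{(l,-l):1\le l\le h\},\qquad \mathcal E_8=\{1,\dots,h\}^2 .
\]
Note that $|\mathcal E_d|=h^{d-6}$.

\emph{Step 1: reduction to congruences.}
Choose $(\xi,\zeta)$ uniformly in $[0,1]^2$. Independently choose $w=(s_0,a_0,b_0,a_1,b_1)$ uniformly in $\{1,\dots,n\}^5$, and put $s_1=n-s_0$. A \emph{candidate} is a pair of reduced fractions $p/q,r/t$ with $q,t\in I$ coprime, $|\xi-p/q|\le\delta$ and $|\zeta-r/t|\le\delta$. For $d\ge7$ we discard the \emph{resonant} pairs, those for which
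\begin{equation}\label{eq:res}
pl\equiv qj\pmod t,\qquad rl\equiv tj'\pmod q
\end{equation}
has a solution with $0<|l|<h$ and $|j|,|j'|<h$. For $\omega$ consisting of a candidate and an $e\in\mathcal E_d$, define two events:
\begin{align*}
A_\omega&:\ \text{for $k=0,1$, some integer } a_k'\in(a_k-h,a_k]\text{ has } qa_k'\equiv p(s_k-e_k)\pmod t,\\
B_\omega&:\ \text{for $k=0,1$, some integer } b_k'\in(b_k-h,b_k]\text{ has } tb_k'\equiv r(s_k-e_k)\pmod q.
\end{align*}
Let $N$ count the $\omega$ for which both occur. Steps 2--4 will show that
\begin{equation}\label{eq:goal}
\Pr(N=0)\ll K^{-d}+o(1).
\end{equation}

To see that this suffices, let $T\in\mathcal T_n$ have coordinates $w$. Suppose $N>0$ for some $(\xi,\zeta)$ within $\delta$ of $(x_1,y_2)$. Put $s'_k=s_k-e_k$. Then $(s'_k,a'_k,b'_k)$ satisfies \eqref{eq:cong}, so an integer $c_k'$ makes $\ell$ vanish at $(p/q,r/t)$. Since $\ell_{Y_k}(x_1,y_2)=0$, we have $c'_k=c_k+O(h)$. The new table is silent by Lemma~\ref{lem:zero}(a). Its entries differ from those of $T$ by at most $C_0h$, for an absolute integer $C_0$.

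For any other $T$, we have $N=0$ on a set of $(\xi,\zeta)$ of area at least $\delta^2$. Each triple $(\xi,\zeta,w)$ arises in this way from $O(h^2)$ sketches, because it fixes $c_0,c_1$ to within $O(h)$. So these sketches number $O(\delta^{-2}h^2n^5\Pr(N=0))=O(n^7\Pr(N=0))$.

For $d=6$ the edit preserves $s_0$ and $s_1$, so classifiers 1 and 2 can make it. For $d=7$ it preserves $n$. For $d=8$, first subtract $C_0h$ from each entry of $T$, and apply the argument at size $n-8C_0h$ in a slightly larger box. The resulting silent sketch is entrywise at most $T$.

\emph{Step 2: there are enough candidates.}
Let $V=\sum(qt)^{-2}$, summed over the candidates. We show that $V\gg\delta^2\log^2n$ with probability $1-o(1)$. Put
\[
Z_g(\xi)=\sum_{q\in I,\ g\mid q}q^{-2}\,\#\{p\in\Z:\gcd(p,q)=1,\ |\xi-p/q|\le\delta\}.
\]
Then $\E Z_g\ll\delta\log n/g$. The Ramanujan sum modulo $q$ at $k$ is at most $\gcd(q,k)$ in absolute value, and $\sum_{q\in I}\gcd(q,k)/q^2\ll\tau(k)n^{-0.44}$. Parseval's identity gives
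\[
\operatorname{Var}Z_g\ll n^{-0.88}\sum_{k\ge1}\tau(k)^2\min(\delta,1/k)^2\ll\delta^2n^{-0.1}.
\]
Before resonant pairs are discarded, $V=\sum_g\mu(g)Z_g(\xi)Z_g(\zeta)$, where $\mu$ is the M\"obius function. Use the variance bound for $g\le\log n$ and the bound on the mean for larger $g$. This gives $\E|V-\E V|\ll\delta^2\log n$. On the other hand,
\[
\E V=4\delta^2\sum_{\substack{q,t\in I\\ \gcd(q,t)=1}}\frac{\varphi(q)\varphi(t)}{q^2t^2}\gg\delta^2\log^2n,
\]
because coprime pairs have positive density in each dyadic box and $q/\varphi(q)$ has bounded mean.

Now let $d\ge7$, fix $p/q$, and count the resonant $r/t$. There are $O(h^2)$ pairs $(l,j)$. The integer $pl-qj$ is non-zero since $q\nmid l$, so there are $n^{o(1)}$ choices of $t$. The second congruence in \eqref{eq:res} requires $\gcd(l,q)\mid j'$ and then has $\gcd(l,q)$ solutions $r$ modulo $q$. This leaves $O(h)$ classes modulo $q$, each with $O(n^{0.01})$ relevant values of $r$. The total is $h^3n^{0.01+o(1)}\le n^{0.87}$. Since $t^{-2}\le n^{-0.88}$, discarding these pairs lowers $\E V$ by only $O(\delta^2n^{-0.01}\log n)$. Markov's inequality finishes the step.

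\emph{Step 3: most pairs of events are nearly independent.}
Condition on $\xi,\zeta,s_0$. The events $A_\omega$ depend on $a_0,a_1$ and the events $B_\omega$ on $b_0,b_1$. Each asks two variables to lie in intervals of $h$ residues. So the conditional mean of $N$ is
\[
\bar N=(1+o(1))\,h^{d-2}V .
\]
By Step 2, $\bar N\gg K^d$ with probability $1-o(1)$.

Suppose that $\omega,\omega'$ have $r/t\ne r'/t'$. Both fractions are near $\zeta$, so
\[
G=\gcd(t,t')\le|rt'-r't|\le2\delta n^{0.9}=2hn^{-0.1}.
\]
An interval of $h$ integers has $h/G+O(1)$ members in each class modulo $G$. Hence $(1+o(1))h^2/G$ classes modulo $tt'/G$ meet an interval condition modulo $t$ and one modulo $t'$. As $tt'\le n^{0.9}$, it follows that $\Pr(A_\omega\cap A_{\omega'})=(1+o(1))\Pr(A_\omega)\Pr(A_{\omega'})$. The same holds for $B$ when $p/q\ne p'/q'$.

If $\omega\ne\omega'$ share both fractions, they cannot both succeed, since subtracting their congruences would give \eqref{eq:res}. The conditional variance of $N$ is therefore at most $\bar N+o(\bar N^2)+\mathcal R$. Here $\mathcal R$ is the sum of the joint success probabilities over pairs that share exactly one fraction. By Chebyshev's inequality, \eqref{eq:goal} follows once $\E\mathcal R=o(1)$.

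\emph{Step 4: pairs that share one fraction.}
By symmetry, let them share $r/t$. Put $v=pq'-p'q$, so that $0<|v|\le h$. If $A_\omega$ and $A_{\omega'}$ both occur, then there are $|j_0|,|j_1|<h$ with
\[
vs_k-pq'e_k+p'qe_k'\equiv j_kqq'\pmod t,\qquad k=0,1.
\]
Since $\gcd(qq',t)=1$ and $\gcd(v,t)\le h$, the congruence for $k=0$ is solvable for a proportion $O(h/t)$ of the $s_0$. Adding the two congruences shows that $t$ divides one of the integers
\begin{equation}\label{eq:div}
vn-pq'(e_0+e_1)+p'q(e'_0+e'_1)-jqq',\qquad |j|<2h .
\end{equation}
Take the sum of $t^{-2}$ over such $t\in I$, and average it over $e,e'$. Let $\Sigma$ be the maximum of this average over $p/q\ne p'/q'$.

The joint success probability is $O(h^4(qq')^{-2}\cdot h^2t^{-2})$. The expected number of numerators $r$ is at most $2\delta t$. The expected sum of $(qq')^{-2}$ is at most $\E Z_1^2\ll\delta^2\log^2n$. Together these give
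\[
\E\mathcal R\ll h^{2(d-6)}\cdot h^4\delta^2\log^2n\cdot\delta h^3\,\Sigma=n^{1+o(1)}h^{-2}\,\Sigma .
\]
Trivially $\Sigma\ll n^{-0.44}$. This suffices for $d=6,7$, because $1-4/7<0.44$.

Let $d=8$ and fix $e'$. Any two values of $e_0+e_1$ for which one of the integers \eqref{eq:div} vanishes are congruent modulo $q$, and hence equal. So this happens for a proportion at most $1/h$ of the $e$. For the other $e$ there are only $hn^{o(1)}$ possible $t$. Thus $\Sigma\ll n^{-0.44}/h+hn^{-0.88+o(1)}\ll n^{-0.62}$, and again $\E\mathcal R=o(1)$.
\end{proof}

\section{A classifier that acts alone}

The same law with $d=4$ would predict a cost near $\sqrt n$ for classifier 1. But it cannot change $M$, and Lemma~\ref{lem:zero}(b) confines the denominators of its own accuracies to divisors of $m$. If $m$ is prime, no choice of its votes makes the sketch silent. The next theorem shows that, up to $n^{o(1)}$, this is the only further obstruction.

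\begin{theorem}\label{th:lone}
Let $\mathfrak p$ be the largest prime factor of $m=n^2\Delta_{23}$. For every $\varepsilon>0$, a typical sketch satisfies
\[
n^{-\varepsilon}\le\frac{C_1}{\max(\sqrt n,\ \mathfrak p/n)}\le n^{\varepsilon}
\]
with probability tending to one. Moreover,
\[
\lim_{n\to\infty}\Pr(C_1>n^\kappa)=\log\frac2{1+\kappa}\qquad(1/2<\kappa<1).
\]
\end{theorem}

So the exponent $\log C_1/\log n$ has a limit law. It has an atom of mass $1-\log(4/3)\approx0.71$ at $1/2$, and density $1/(1+\kappa)$ on $(1/2,1)$.

Let $\rho$ be the largest divisor of $m$ with $\rho\le\sqrt m$. If $\mathfrak p>\sqrt m$, then $\rho=m/\mathfrak p$. Otherwise, multiplying the prime factors in decreasing order produces a divisor in $[m^{1/3},m^{2/3}]$, so $\rho\ge m^{1/3}$. Since $m\asymp n^2$, in both cases
\[
\max(\sqrt n,\mathfrak p/n)\asymp\max(\sqrt n,n/\rho).
\]
The bounds are proved in terms of $\rho$.

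\begin{proof}[Proof of the lower bound]
By \eqref{eq:lower}, $C_1>n^{1/2-\varepsilon}$ with probability $1-o(1)$. Now fix $M$ and suppose that $h=n^{1-\varepsilon}/\rho\ge1$. If $C_1\le h$, Lemma~\ref{lem:zero}(b) gives the edited pencil a root $\xi\in(0,1)$ whose denominator divides $m$ and is at most $\rho$. There are at most $\rho\tau(m)$ such $\xi$.

The original table then has $\det(X-\xi M)=O(hn)$. By \eqref{eq:pencil}, every entry of $X-\xi M$ is $\gg n$ in absolute value. So three entries of $X$ confine the fourth to $O(h)$ values. Summing over the $O(n^3)$ tables $M$ gives at most $n^{7-\varepsilon+o(1)}$ sketches.
\end{proof}

For the upper bound, the divisor $\rho$ supplies a good rational point on the conic $\ell_M=0$. Classifier 1 then edits $X$ so that the conic $\ell_X=0$ passes through the same point.

\begin{proof}[Proof of the upper bound]
Fix $\varepsilon<1/8$ and put $\eta=\varepsilon/4$. It is enough to obtain the bound with $O(n^{2\varepsilon})$ in place of $n^\varepsilon$. If $\rho\le2n^{2\varepsilon}$, this follows from the cap $C_1\le n$. The remaining $\rho$ lie in $O(\log n)$ ranges $R<\rho\le2R$ with $n^{2\varepsilon}\le R\le n$. For one range, put
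\[
h=n^\varepsilon\max(\sqrt n,n/R),\quad \delta=\frac hn,\quad B=\sqrt{R\delta},\quad Q=\frac{n^\eta R}B,\quad Q'=\frac{nQ}R,\quad H_0=\frac{n^2}h .
\]
Then $B\ge n^{\varepsilon/2}$, $Q\le Q'\le n$ and $QQ'=n^{2\eta}H_0$. We show that $C_1=O(h)$ in this range, outside an event of probability $n^{-\eta+o(1)}$.

\emph{Step 1: a rational point on the conic.}
Let $M$ have coordinates $(n,a,b,c)$, so that $m=nc-ab$. Consider the lattice of $(p_0,q_0)\in\Z^2$ with
\[
\rho\mid p_0n-q_0a,\qquad \rho\mid p_0b-q_0c .
\]
The determinant of these two forms is divisible by $\rho$. By the Smith normal form, the lattice has index at most $\rho$. Minkowski's theorem gives a non-zero vector in it with
\[
|q_0|\le Q,\qquad |p_0-x_2q_0|\le\rho/Q\le2n^{-\eta}B .
\]

The lattice rarely has a non-zero vector with $|p_0|,|q_0|\le B$. Indeed, fix such a vector. If $p_0n=q_0a$, then $a$ is determined. For any other $a$, the number $\rho$ is one of the $n^{o(1)}$ divisors of $p_0n-q_0a$. The second divisibility then leaves a proportion $O(B/R)$ of the pairs $(b,c)$. Each $M$ has probability $O(n^{-3})$, so the total probability is at most $n^{o(1)}B^3/R\le n^{-\varepsilon/2+o(1)}$.

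We may therefore assume $|q_0|>B/2$. Put
\[
\xi=\frac{p_0}{q_0},\qquad \zeta=\frac{p_0b-q_0c}{p_0n-q_0a}.
\]
Then $\xi=x_2+O(n^{-\eta})$ and $\ell_M(\xi,\zeta)=0$. Also $\ell_M(x_2,y_3)=0$ and $x_2n-a\gg n$, so $|\zeta-y_3|\ll|\xi-x_2|$. In particular $\xi,\zeta\in(0,1)$.

Write $\xi=p/q$ and $\zeta=r/t$ in lowest terms, and put $H=qt$ and $g=\gcd(q,t)$. We have $q\le|q_0|\le Q$ and $t\le n|q_0|/R\le Q'$. Thus $H\le nq_0^2/R$, and
\begin{equation}\label{eq:approx}
|\xi-x_2|+|\zeta-y_3|\ll\gamma:=n^{-\eta}\sqrt{h/H}.
\end{equation}

\emph{Step 2: the point has large height.}
Fix a rational point in $(0,1)^2$ with $q\le Q$ and $t\le Q'$. By Lemma~\ref{lem:count}, it lies on the conic of $O(n^2g/H)$ tables $M$, and of none unless $g\mid n$. Condition \eqref{eq:approx} implies $\ell_X(\xi,\zeta)=O(\gamma n)$. Since $\gamma n\ge1$, this leaves $O(\gamma n^4)$ tables $X$. So Step 1 produces this point with probability $O(g\gamma/(nH))$.

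The points with $H\le H_0$ have total probability
\[
\ll n^{-1-\eta}\sqrt h\sum_{qt\le H_0}\frac{\gcd(q,t)}{\sqrt{qt}}\ll n^{-\eta}\log^2n .
\]
A point with $H>H_0$ has $\gamma\le\delta$ and probability $O(g/H_0^2)$. There are at most $(QQ'/g)^2$ points with a given $g$. So those with $g>n^{5\eta}$ have total probability $O(\tau(n)n^{-\eta})$. From now on $H>H_0$ and $g\le n^{5\eta}$.

\emph{Step 3: rounding $X$.}
The integer tables with $\ell(\xi,\zeta)=0$ correspond to the lattice
\[
L=\{(s',a',b')\in\Z^3:\ \zeta a'+\xi b'-\xi\zeta s'\in\Z\}.
\]
Suppose that $L$ has covering radius at most $2h$. Since $\ell_X(\xi,\zeta)=O(h)$, there is then an integer table $X'=X+O(h)$ with $\ell_{X'}(\xi,\zeta)=0$. The sketch with tables $M-X'$ and $X'$ is silent by Lemma~\ref{lem:zero}(a). Classifier 1 reaches it with $O(h)$ changes.

It remains to count the points whose covering radius is larger. In dimension three, the covering radius times the length of the shortest non-zero dual vector is at most $3/2$ \cite{Ban}. The dual of $L$ is $\Z^3+\Z(-\xi\zeta,\zeta,\xi)$. So there are integers $k,k_1,k_2,k_3$ such that
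\[
\psi_1=k\xi-k_1,\qquad\psi_2=k\zeta-k_2,\qquad\psi_3=k\xi\zeta-k_3
\]
are at most $1/h$ in absolute value and not all zero. The numbers
\[
i_1=q\psi_1,\quad i_2=q(\psi_3-\xi\psi_2),\quad j_1=t\psi_2,\quad j_2=t(\psi_3-\zeta\psi_1)
\]
are integers, not all zero. They satisfy
\begin{equation}\label{eq:rel}
i_1r-i_2t=j_1p-j_2q,\qquad |i_1|,|i_2|\le2Q/h,\qquad |j_1|,|j_2|\le2Q'/h .
\end{equation}
From $H>H_0$ we get $q>n^{-2\eta}Q$ and $t>n^{-2\eta}Q'$. Also $Q'/h\le n^{-\varepsilon}Q$. Hence $|j_1|<q$ and $|i_1|<t$. If one of the pairs $(i_1,i_2)$, $(j_1,j_2)$ were zero, then \eqref{eq:rel} and coprimality would make the other zero too. So neither is zero, and in particular $2Q/h\ge1$.

Put $W=2QQ'/h$, so that $W\ge Q'\ge Q$. The four products in \eqref{eq:rel} are at most $W$ in absolute value, and at most one on each side vanishes. If $z$ of them vanish, their values can be chosen in $O(W^{3-z})$ ways. A non-zero product has $n^{o(1)}$ factorizations, and a zero product leaves at most $W$ choices for its positive factor. There are therefore at most $W^3n^{o(1)}$ exceptional points. Their total probability is at most
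\[
n^{5\eta+o(1)}W^3/H_0^2=n^{11\eta+o(1)}\,n^2/h^4\le n^{-5\eta+o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the limit law]
Let $\phi(k)$ be the indicator that $k$ has a prime factor above $n^{1+\kappa}$, minus the constant $\log(2/(1+\kappa))$. By the bounds just proved and continuity in $\kappa$, it suffices to show $\E\phi(m)\to0$. An integer $k\le n^2$ has at most one such prime factor. So Mertens' theorem gives
\begin{equation}\label{eq:mertens}
\sum_{k\le U}\phi(k)=o(U)\qquad\text{for } U=n^{2-o(1)},\ U\le n^2 .
\end{equation}

Approximate the indicator of $F(\mathcal K)$, whose boundary has measure zero, by continuous functions, and sum over $X$. It is then enough to prove
\[
\sum_{a,b,c}\Psi(a/n,b/n,m/n^2)\,\phi(m)=o(n^3),\qquad m=nc-ab,
\]
for continuous $\Psi$ of compact support in $(0,1)^3$. Approximate $\Psi$ uniformly, by trigonometric polynomials in its second variable and step functions in its third. The task becomes to show, for each fixed integer $j$ and interval $J\subset(0,1)$, that
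\[
\sum_{a=1}^n|S(a)|=o(n^3),\qquad S(a)=\sum_{b=1}^n\ \sum_{c:\ nc-ab\in n^2J}\exp(2\pi i jb/n)\,\phi(nc-ab).
\]

Always $S(a)=O(n^2)$. At most $n/\log n$ values of $a$ have $g=\gcd(a,n)>\tau(n)\log n$, so these can be ignored. For the rest, write $n=gn'$, $a=ga'$ and $m=gk$. Then $\phi(m)=\phi(k)$. Each integer $k\in n^2J/g$ arises from exactly $g$ values of $b$, those with $a'b\equiv-k\pmod{n'}$.

If $j=0$, then $S(a)=g\sum_k\phi(k)=o(n^2)$ by \eqref{eq:mertens}. If $j\ne0$, the sum over these $b$ vanishes unless $g\mid j$. In that case
\[
S(a)=g\sum_k\phi(k)\exp(-2\pi i\nu k/n'),\qquad\text{where } a'\nu\equiv j/g\pmod{n'}.
\]
Each $\nu$ modulo $n'$ comes from at most $|j|$ values of $a'$, and each class modulo $n'$ contains $O(n)$ values of $k$. Parseval's identity gives $\sum_a|S(a)|^2=O_j(n^4)$. Hence $\sum_a|S(a)|=O_j(n^{5/2})$.
\end{proof}

\section{The strongest alarm that never accuses an independent trio}

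A principal could ask for more than rational estimates. The two rank-one tables that the evaluator assigns to the labels should have integer entries. For a regular sketch, this holds exactly when some answer key makes the trio sample independent. Every alarm that never accuses an independent trio must accept such a test. So $C_{\rm ind}$ is the number of deletions that defeats all these alarms at once.

\begin{theorem}\label{th:ind}
For every $\varepsilon>0$ there is a $K$ such that, for all large $n$, a typical sketch satisfies $K^{-1}\sqrt\lambda\le C_{\rm ind}\le K\sqrt\lambda$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Write $G(\nu,x)=\nu\,u(x_1)\otimes u(x_2)\otimes u(x_3)$, so that $T=G(nP,x)+G(n-nP,y)$. By the moment identities of Section~\ref{sec:algebra}, this is the only way to write a regular sketch as a sum of two non-negative rank-one tables. Let $1\le h=o(n)$ and $\delta=h/n$. Since $F$ is a diffeomorphism,
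\begin{equation}\label{eq:cell}
\Pr\big((P,x)\text{ is within }O(\delta)\text{ of a given point}\big)\ll\delta^4 .
\end{equation}
The same holds for $(1-P,y)$.

A positive integer table of rank one is a tensor product of integer vectors $(q_i-p_i,p_i)$ with $0<p_i<q_i$. Those of total at most $n$ number at most $\sum_{q_1q_2q_3\le n}q_1q_2q_3\ll n^2\log^2n$. By \eqref{eq:cell}, $\Pr(C_{\rm ind}\le h)\ll h^4/\lambda^2$. This is the lower bound.

For the upper bound, take an integer $h\sim K\sqrt\lambda$. Fix $c_0>0$ with $P,1-P\ge2c_0$ on $\mathcal K$. Choose an integer $\nu\in[c_0n,n]$ and a point $\xi\in[0,1]^3$ uniformly and independently. Put $\chi_q(\xi_i)=\#\{p\in\Z:|\xi_i-p/q|\le\delta\}$ and
\[
N=\sum_{\substack{q_1,q_2\in[n^{0.333},\,n^{0.334}]\\ \nu<q_1q_2q_3\le\nu+h}}\ \prod_{i=1}^3\chi_{q_i}(\xi_i).
\]
All the $q_i$ here are $O(n^{0.334})$. If $N>0$, there is an integer rank-one table within $O(h)$ of $G(\nu,\xi)$. We claim that $\Pr(N=0)\ll K^{-4}+o(1)$.

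Suppose this holds. If $G(nP,x)$ has no integer rank-one table within $O(h)$, then $N=0$ whenever $(\nu/n,\xi)$ is within $\delta$ of $(P,x)$. That set has probability $\gg\delta^4$. By \eqref{eq:cell} and Fubini's theorem, such $T$ have probability $O(K^{-4})+o(1)$. The same applies to the other label. Adding the two integer tables, which are positive, gives a sample independent sketch within $O(h)$ of $T$. As in Theorem~\ref{th:coalition}, first subtracting a fixed multiple of $h$ from each entry makes the edit a deletion.

To prove the claim, write $\chi_q=2\delta q+\tilde\chi_q$. Expand $N=\sum_JN_J$, where $J\subset\{1,2,3\}$ lists the factors that use $\tilde\chi$. Parseval's identity gives
\[
0\le\int_0^1\tilde\chi_q\tilde\chi_{q'}=qq'\sum_{\substack{k\ne0\\ q\mid k,\ q'\mid k}}\Big(\frac{\sin2\pi k\delta}{\pi k}\Big)^2\ll\delta\gcd(q,q').
\]
Two triples occur together with probability $O(\delta)$ over $\nu$, and only if their products differ by less than $h$. Summing over such pairs of triples,
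\[
\E N_J^2\ll\delta^{1+|J|}(\delta n^{0.334})^{6-2|J|}\sum_{q,q'}\prod_{i\in J}\gcd(q_i,q'_i).
\]

Pairs with different products contribute at most $hn^{1+o(1)}$ to the last sum. Indeed, fix the triple $q$ and the gcds, and let $g$ be the product of the gcds. The two products differ by a non-zero multiple of $g$, which leaves at most $n^{o(1)}h/g$ triples $q'$. Pairs with equal products contribute at most $n^{1+0.334|J|+o(1)}$. As $\delta=n^{-1/2+o(1)}$, we get $\E N_J^2\ll n^{-0.16}$ for $|J|=1,2$.

For $|J|=3$, equal products need a sharper bound. Divide $q_i$ and $q_i'$ by their gcd. The two triples of quotients have a common product $A$. With $\tau_3$ counting ordered factorizations into three factors, the contribution is at most
\[
\sum_{A\le 2n}\tau_3(A)^2\sum_{g\le2n/A}g\,\tau_3(g)\ll n^2\log^2n\sum_A\frac{\tau_3(A)^2}{A^2}\ll n^2\log^2n .
\]
So $\E N_J^2\ll\delta^4n^2\log^2n\ll K^4$ in this case.

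Finally, $N_\emptyset\gg\delta^3n\,U(\nu)$, where $U(\nu)$ is the number of triples in the sum. Detect the divisibility of $\nu+1,\dots,\nu+h$ by $q_1q_2$ with additive characters. The constant term of $U$ is $\bar U=h\sum1/(q_1q_2)\asymp h\log^2n$. The other frequencies are reduced fractions $a/t$ with $1<t\le n^{0.668}$. Their coefficients satisfy
\[
|c_{a/t}|\le\frac{n^{o(1)}}t\Big|\sum_{l=1}^h\exp(2\pi ial/t)\Big| .
\]
The squared moduli of these exponential sums add up to at most $th$ over $0<a<t$. Hence $\sum|c_{a/t}|^2\le hn^{o(1)}$. The dual large sieve inequality \cite{Mont} states that, for reduced fractions modulo one with denominators at most $t_0$,
\[
\sum_{\nu=1}^n\Big|\sum c_{a/t}\exp(2\pi i\nu a/t)\Big|^2\le(n+t_0^2)\sum|c_{a/t}|^2 .
\]
It gives $\E|U-\bar U|^2\le hn^{0.336+o(1)}=o(h^2)$. So $N_\emptyset\gg\delta^3nh\log^2n\gg K^4$ with probability $1-o(1)$. Since $\E(N-N_\emptyset)^2\ll K^4$, Chebyshev's inequality proves the claim.
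\end{proof}

\section{Advantages and disadvantages of arithmetic alarms}

An irrational estimate remains a proof that the reported votes are correlated. The theorems measure how little a rational estimate proves. Checking integrality is a real improvement, since it squares the order of the number of deletions needed. But Theorem~\ref{th:ind} is the limit of such improvements, and its cost is still below the $\sqrt n$ fluctuations of the counters. The first three failure modes of \cite{Source} behave differently. A sketch at a fixed positive distance, in frequencies, from the independent model takes order $n$ edits to repair.

The results have limits of their own. They concern typical sketches away from the blind spots, and the worst case is not determined here. The editor is assumed to see every vote. The factor $\sigma_{-1}(n)$ in Theorem~\ref{th:coalition} and the factor $n^{o(1)}$ in Theorem~\ref{th:lone} have not been resolved, and no constants have been computed.

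\section{Broader impacts}

This paper describes how to defeat a proposed safety check, and it also suggests a precaution. By Lemma~\ref{lem:count}, a typical sketch is silent with probability at most $n^{-2+o(1)}$, yet a vanishing fraction of edits makes it so. Exactly rational estimates on a large test are therefore a reason to audit how the votes were collected.

\end{document}
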